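\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\PP}{\mathbb P}
\newcommand{\NN}{\mathbb N_0}
\newcommand{\KK}{\mathcal K}
\newcommand{\XX}{\mathcal X}
\newcommand{\dd}{\mathbf d}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Exact convergence orders and enrichment of the spectral Petrov-Galerkin method for an optimal control problem with two-sided fractional diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf\small Abstract}: We study a spectral Petrov-Galerkin method for the optimal control of a two-sided fractional diffusion-advection-reaction equation of order $\alpha\in(1,2)$ on an interval. The coefficients are constant, the advection is nonzero, and the control has nonnegative mean. For data of weighted Sobolev regularity $r\ge0$, Li, Cao and Wang proved the order $\min\{r+\alpha,s-\epsilon\}$, where $s=2\alpha+\mu-1$ and $\mu$ is the smaller boundary exponent of the operator. We prove that, for large degree $N$, the worst-case $L^2$-error of the control is exactly of size $N^{-r-\alpha}+N^{-s-\min\{\mu,1/2\}}$, with a factor $\sqrt{\log N}$ in the second term if $\mu=1/2$. Filtering the computed coefficients gives the order $\min\{r+\alpha,s+\mu\}$. Finally, we expand the solution at the endpoints to all orders. Adding a number of basis functions independent of $N$ then yields the optimal order $r+\alpha$ for every $r\ge0$.

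\section{Introduction}

Fractional diffusion equations model anomalous transport, and their solutions on bounded domains are singular at the boundary even for smooth data. These singularities limit the accuracy of numerical methods for the equations and for the control problems that they govern. Spectral methods based on weighted Jacobi polynomials capture the leading singularity. They have been applied to control problems in \cite{LCW,WZZ}.

We are concerned with the problem
\begin{equation}\label{cost}
\min_{q\in U_{ad}}\ \frac12\|u-u_d\|^2+\frac\gamma2\|q\|^2,\qquad U_{ad}=\Big\{q\in L^2(\Omega):\int_\Omega q\,dx\ge0\Big\},
\end{equation}
subject to
\begin{equation}\label{state}
\mathcal L^\alpha_\theta u+\lambda_1Du+\lambda_2u=f+q\ \text{ in }\Omega=(0,1),\qquad u(0)=u(1)=0.
\end{equation}
Here $\|\cdot\|$ is the $L^2(\Omega)$-norm, and $\mathcal L^\alpha_\theta=-[\theta\,{}_0D_x^\alpha+(1-\theta)\,{}_xD_1^\alpha]$ is formed from the Riemann-Liouville derivatives. Throughout, the constants satisfy $1<\alpha<2$, $0\le\theta\le1$, $\gamma>0$, $\lambda_1\ne0$ and $\lambda_2\ge0$. The boundary exponents $\sigma,\sigma^*\in[\alpha-1,1]$ are determined by
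\[
\sigma+\sigma^*=\alpha,\qquad \theta=\frac{\sin\pi\sigma^*}{\sin\pi\sigma^*+\sin\pi\sigma}.
\]
We write
\[
\delta=\alpha-1,\qquad \mu=\min\{\sigma,\sigma^*\},\qquad \mu_0=\min\{\mu,\tfrac12\},\qquad s=2\alpha+\mu-1,
\]
so that $\delta\le\mu\le\alpha/2<1$.

The regularity of \eqref{state} in weighted Sobolev spaces was determined by Hao and Zhang \cite{HZ20} for $\theta=1/2$ and by Ervin \cite{E} in general. Petrov-Galerkin methods were analyzed in \cite{HZ21,ZEW}, and a variable diffusivity was treated in \cite{ZEW2}. The control problem with $\theta=1/2$ was studied by Wang, Zhang and Zhou \cite{WZZ}. For general $\theta$ and data of regularity $r\geq0$, Li, Cao and Wang \cite[Theorem 4.5]{LCW} proved
\begin{equation}\label{old}
\|u-u_N\|_{-\sigma,-\sigma^*}+\|z-z_N\|_{-\sigma^*,-\sigma}+\|q-q_N\|\le CN^{-\min\{r+\alpha,\,s-\epsilon\}},
\end{equation}
where $z$ is the adjoint state and $\|\cdot\|_{a,b}$ is the $L^2$-norm with weight $(1-x)^ax^b$. They observed that the control converges faster than this, and left a better estimate as an open problem. We know of no later improvement of \eqref{old}.

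Our purpose is to find the true order and then to remove its saturation in $r$. The argument has three parts. All error estimates are for sufficiently large $N$.
\begin{enumerate}
\item[-] First, we expand the solution at the endpoints to all orders.

After division by their boundary weights, $u$ and $z$ are finite sums of explicit power and logarithmic terms, plus remainders of regularity $r+\alpha$; see Theorem \ref{thm:reg}.

\item[-] Second, we determine the error of the method of \cite{LCW} under the same hypotheses.

We remove $\epsilon$ from \eqref{old} and prove
\begin{equation}\label{new}
\|u-u_N\|+\|z-z_N\|+\|q-q_N\|\le C\big(N^{-r-\alpha}+N^{-s}e_N(\mu)\big),
\end{equation}
where
\[
e_N(\kappa)=\begin{cases}N^{-\kappa},&0\le\kappa<1/2,\\ N^{-1/2}\sqrt{\log N},&\kappa=1/2,\\ N^{-1/2},&\kappa>1/2.\end{cases}
\]
For the control, this rate is exact in the worst case for every $r\ge0$. If $r+\alpha\ge s+\mu_0$, it is exact for an open dense set of data; see Theorem \ref{thm:main}.

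\item[-] Third, we modify the method to go beyond this order.

A filter costing $O(N)$ operations gives the $L^2$-order $\min\{r+\alpha,s+\mu\}$; see Theorem \ref{thm:filter}. Enrichment by a fixed finite-dimensional space, which depends on $r$, gives the optimal order $r+\alpha$ in the norms of \eqref{old}; see Theorem \ref{thm:enr}.
\end{enumerate}
For example, let $\theta=1/2$ and let the data be smooth. The order $5\alpha/2-1-\epsilon$ of the control in \eqref{old} becomes $5\alpha/2-1/2$ for the same method, $3\alpha-1$ after filtering, and any prescribed number after enrichment.

Several ingredients come from earlier work. The regularity bootstrap follows \cite{E,HZ20}. Boundary expansions in powers generated by a drift were obtained by Kukuljan \cite{K} for symmetric stable operators of irrational order. The faster convergence of Jacobi series away from a singularity is known \cite{XKLW}, and comparing a Galerkin solution with a projection is standard for equations of the second kind \cite{Sl}. Enrichment by singular functions is also classical; see \cite{JLZ} for one-sided fractional problems and \cite{CS} for spectral methods. The main new steps are the complete expansion for the coupled nonsymmetric system and the weighted estimates of Lemma \ref{lem:smooth}, which transfer the localization of the projection error to the Petrov-Galerkin solution.

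Section \ref{sec2} collects the approximation tools. Section \ref{sec3} treats the stability and regularity of the optimality system, and Section \ref{sec4} contains the error estimates. Section \ref{sec5} compares them with the computations reported in \cite{LCW}.

\section{Preliminary}\label{sec2}

Put $\omega^{a,b}=(1-x)^ax^b$ and $\rho=x(1-x)$. The space $L^2_{a,b}$ with weight $\omega^{a,b}$ has inner product $(\cdot,\cdot)_{a,b}$, and $(\cdot,\cdot)$ is the unweighted one. We abbreviate $\omega=\omega^{\sigma,\sigma^*}$ and $\omega_*=\omega^{\sigma^*,\sigma}$. The polynomials of degree at most $n$ form the space $\PP_n$. Constants in $\lesssim$ and $\asymp$ are independent of polynomial degrees.

\subsection{Jacobi polynomials}

For $a,b>-1$, let $p_n^{a,b}$ be the orthonormal polynomials of $L^2_{a,b}$ with positive leading coefficients. Let $\Pi_n=\Pi_n^{a,b}$ be the orthogonal projection onto $\PP_n$, and put $E_n(v)_{a,b}=\|v-\Pi_nv\|_{a,b}$. Since $p_n^{a,b}(1-x)=(-1)^np_n^{b,a}(x)$, each statement at $x=0$ has a counterpart at $x=1$. We use the following classical facts \cite{Sz}.

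\begin{itemize}[leftmargin=*]
\item \textbf{Derivatives.} With $d_n=\sqrt{n(n+a+b+1)}$,
\begin{equation}\label{der}
Dp_n^{a,b}=d_np_{n-1}^{a+1,b+1},\qquad D\big(\omega^{a+1,b+1}p_{n-1}^{a+1,b+1}\big)=-d_n\,\omega^{a,b}p_n^{a,b}.
\end{equation}
Hence, for $g\in\PP_n$, $v\in C^k[0,1]$ and $N\ge k$,
\begin{equation}\label{BJ}
\|D^kg\|_{a+k,b+k}\lesssim n^k\|g\|_{a,b},\qquad E_N(v)_{a,b}\lesssim N^{-k}\|D^kv\|_{a+k,b+k}.
\end{equation}

\item \textbf{Size.} By \cite[Theorem 7.32.2]{Sz}, for $n\ge1$,
\begin{equation}\label{ptw}
|p_n^{a,b}(x)|\lesssim(1-x+n^{-2})^{-a/2-1/4}(x+n^{-2})^{-b/2-1/4}.
\end{equation}
The Cauchy-Schwarz inequality then gives
\begin{equation}\label{nik}
|g(x)|\lesssim n^{b+1}\|g\|_{a,b},\qquad g\in\PP_n,\quad 0\le x\le\min\{2n^{-2},\tfrac12\}.
\end{equation}
The asymptotic formula \cite[Theorem 8.21.13]{Sz} gives, for large $N$,
\begin{equation}\label{logint}
\int_{N^{-2}}^{1/2}x^{b+1/2}\big(p_N^{a,b+1}\big)^2dx\asymp\log N.
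\end{equation}

\item \textbf{Endpoint kernel.} We have $p_n^{a,b}(0)=(-1)^nc\,n^{b+1/2}(1+O(1/n))$ with $c>0$, and
\begin{equation}\label{CD}
C_n:=\sum_{k=0}^np_k^{a,b}(0)\,p_k^{a,b}=c_n\,p_n^{a,b+1},\qquad |c_n|\asymp n^{b+1/2},\qquad C_n(0)=\|C_n\|_{a,b}^2\asymp n^{2b+2}.
\end{equation}
\end{itemize}

\begin{Lemma}[\cite{EHR}]\label{lem:eig}
Let $\Lambda_n=-\frac{\sin\pi\alpha}{\sin\pi\sigma+\sin\pi\sigma^*}\,\frac{\Gamma(n+1+\alpha)}{n!}$. Then
\[
\mathcal L_\theta^\alpha(\omega p_n^{\sigma,\sigma^*})=\Lambda_np_n^{\sigma^*,\sigma},\qquad
\mathcal L_{1-\theta}^\alpha(\omega_*p_n^{\sigma^*,\sigma})=\Lambda_np_n^{\sigma,\sigma^*}.
\]
\end{Lemma}

The next lemma combines the $L^2$ cases of Muckenhoupt's mean convergence theorem \cite{M69} and transplantation theorem \cite[Theorem 1.14]{M86}; see also \cite{CNS}. In the variable $x=\cos^2(t/2)$, it concerns the weight $(\sin t)^{2\kappa}$ on $(0,\pi)$.

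\begin{Lemma}[\cite{M69,M86}]\label{lem:muck}
Let $a,b,a',b'>-1$, $i\in\{0,1\}$ and $|\kappa|<\min\{\frac12,a+1,b+1,a'+1,b'+1\}$. Then, uniformly in $M$ and $v$,
\[
\Big\|\sum_{n=0}^M(v,p_{n+i}^{a,b})_{a,b}\,p_n^{a',b'}\Big\|_{a'+\kappa,b'+\kappa}\lesssim\|v\|_{a+\kappa,b+\kappa}.
\]
\end{Lemma}

\subsection{Weighted Sobolev spaces}

For $t\ge0$, the space $H^t_{a,b}$ has the norm $\big(\sum_n(n+1)^{2t}(v,p_n^{a,b})_{a,b}^2\big)^{1/2}$. By \cite[Theorem 4.1]{E}, it is the space $H^t_{\omega^{a,b}}(\Omega)$ of \cite{LCW}. For integer $t$, an equivalent norm is $\sum_{k\le t}\|D^kv\|_{a+k,b+k}$. With the dyadic blocks $v_0=\Pi_1v$ and $v_j=(\Pi_{2^j}-\Pi_{2^{j-1}})v$, we have for $t>0$
\begin{equation}\label{dyad}
\|v\|^2_{H^t_{a,b}}\asymp\sum_{j\ge0}4^{jt}\|v_j\|_{a,b}^2\asymp\|v\|_{a,b}^2+\sum_{j\ge0}4^{jt}E_{2^j}(v)_{a,b}^2 .
\end{equation}
In particular, $H^t_{a,b}\subset H^t_{a',b'}$ if $a'\ge a$ and $b'\ge b$. By \eqref{ptw}, $H^t_{a,b}\subset C[0,\frac12]$ if $b>0$ and $t>b+1$.

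We need a quantitative variant of Ervin's multiplication theorem \cite[Theorem 6.4]{E}.

\begin{Lemma}\label{lem:mult}
Let $a,b,a',b'>-1$, $w=\omega^{(a-a')/2,(b-b')/2}$ and $\tau=\min\{a,b\}+1$. Then
\begin{equation}\label{mult}
E_N(wg)_{a',b'}\lesssim(n/N)^\tau\|g\|_{a,b},\qquad g\in\PP_n,\quad 1\le n\le N.
\end{equation}
Moreover, multiplication by $w$ is bounded from $H^t_{a,b}$ to $H^t_{a',b'}$ for $0\le t<\tau$.
\end{Lemma}

\begin{proof}
Note that $\|wg\|_{a',b'}=\|g\|_{a,b}$, and normalize this number to $1$. Fix an integer $k>\max\{a,b\}+1$. We may assume $N\ge k$. Let $\chi$ be smooth, with $\chi=0$ on $[0,\frac12]$ and $\chi=1$ on $[1,\infty)$. Then $|D^j(\chi(N^2\rho)w)|\lesssim\rho^{-j}w$. Applying \eqref{BJ} to $\chi(N^2\rho)wg$ gives
\[
E_N(wg)^2_{a',b'}\lesssim\int_{\rho<N^{-2}}g^2\omega^{a,b}dx+N^{-2k}\sum_{i=0}^k\int_{\rho>N^{-2}/2}|D^ig|^2\rho^{2i-k}\omega^{a,b}dx.
\]
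Where $\rho\ge n^{-2}$, we have $\rho^{2i-k}\le n^{2(k-i)}\rho^i$. By \eqref{BJ}, this region contributes $O((n/N)^{2k})$. Where $\rho<n^{-2}$ and $x\le\frac12$, \eqref{BJ} and \eqref{nik} give $\rho^i|D^ig|\lesssim n^{b+1}$. This region contributes $O((n/N)^{2b+2})$, and the remaining one contributes $O((n/N)^{2a+2})$. This proves \eqref{mult}.

For $v\in H^t_{a,b}$, it follows that
\[
E_{2^l}(wv)_{a',b'}\lesssim\sum_j\min\{1,2^{(j-l)\tau}\}\|v_j\|_{a,b}.
\]
Young's convolution inequality and \eqref{dyad} give the last assertion for $0<t<\tau$. The case $t=0$ is immediate.
\end{proof}

\begin{Lemma}\label{lem:split}
Let $t\ge0$. There is a bounded linear map $R\mapsto p_R$ from $H^t_{\sigma,\sigma^*}$ into a fixed space $\PP_L$ such that
\[
\|\omega(R-p_R)\|_{H^t_{\sigma^*-1,\sigma-1}}\lesssim\|R\|_{H^t_{\sigma,\sigma^*}}.
\]
Also $p_R(0)=R(0)$ if $t>\sigma^*+1$, and $p_R(1)=R(1)$ if $t>\sigma+1$.
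\end{Lemma}

\begin{proof}
We first show that $v\mapsto(v-v(0))/x$ is bounded from $H^t_{a,b}$ to $H^t_{a,b+2}$ when $b>0$ and $t>b+1$. We may assume $v(0)=0$. For $n=2^l$, the polynomial $\Pi_nv-(\Pi_nv)(0)\,C_n/C_n(0)$ is divisible by $x$. Thus \eqref{CD} and \eqref{nik} give
\[
E_n(v/x)_{a,b+2}\lesssim E_n(v)_{a,b}+n^{-b-1}|(v-\Pi_nv)(0)|\lesssim\sum_{j>l}2^{(j-l)(b+1)}\|v_j\|_{a,b}.
\]
The claim follows from \eqref{dyad} and Young's inequality.

Let $i,j\ge0$ be the least integers with $t\le\sigma+2i+1$ and $t\le\sigma^*+2j+1$. Apply the claim $j$ times at $0$ and then $i$ times at $1$. This gives
\[
R=p_R+\omega^{i,j}g,\qquad g\in H^t_{\sigma+2i,\sigma^*+2j}\subset H^t_{\sigma+2i+\delta,\sigma^*+2j+\delta},
\]
with the stated endpoint values. Now apply Lemma \ref{lem:mult} to the last space with $(a',b')=(\sigma^*-1,\sigma-1)$. The multiplier is $w=\omega^{\sigma+i,\sigma^*+j}$, and $t<\tau$ because $\delta>0$.
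\end{proof}

By a \emph{term} we mean a function $x^\nu\log^lx$ or $(1-x)^\nu\log^l(1-x)$ with $l\in\NN$. Its \emph{index} in $L^2_{a,b}$ is $2\nu+b+1$ or $2\nu+a+1$, respectively.

\begin{Lemma}\label{lem:coef}
Let $v=x^\nu\log^lx$ have index $m>0$, and put $y=n+(a+b+1)/2$. As $n\to\infty$, there is an asymptotic expansion
\begin{equation}\label{coef}
(v,p_n^{a,b})_{a,b}\sim(-1)^ny^{-m-1/2}\sum_{k\ge0}y^{-2k}\pi_k(\log y)
\end{equation}
with polynomials $\pi_k$ satisfying $\deg\pi_k\le\deg\pi_0$. Here $\deg\pi_0=l$ if $\nu\notin\NN$, and $\deg\pi_0=l-1$ if $\nu\in\NN$; degree $-1$ means zero. In particular, $v\in H^t_{a,b}$ for $t<m$. For a term at $x=1$, the factor $(-1)^n$ is absent.
\end{Lemma}

\begin{proof}
Let $\Phi_c(y)=\Gamma(y+\frac12+c)/\Gamma(y+\frac12-c)$. Rodrigues' formula gives, for large $n$,
\[
(x^\nu,p_n^{a,b})_{a,b}=(-1)^n\frac{\Gamma(b+\nu+1)}{\Gamma(-\nu)}\Big(2y\,\Phi_{\frac{a-b}2}(y)\,\Phi_{\frac{a+b}2}(y)\Big)^{1/2}\Phi_{-\nu-1-\frac{a+b}2}(y).
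\]
The function $y^{-2c}\Phi_c(y)$ has an asymptotic expansion in powers of $y^{-2}$ with leading term $1$, locally uniformly in $c\in\mathbb C$ \cite{F}. By Cauchy's estimate, we may differentiate the resulting expansion $l$ times in $\nu$. The degrees follow because the zeros of $1/\Gamma(-\nu)$ are simple and form the set $\NN$.
\end{proof}

Let $\widetilde\Pi_N$ be the de la Vall\'ee Poussin mean, that is, the average of $\Pi_n$ over $N/2\le n\le N$.

\begin{Lemma}\label{lem:tail}
Let $a,b>0$ and $0\le\kappa\le1$, and let $v=x^\nu\log^lx$ have index $m>0$. For large $N$,
\[
\|v-\Pi_N^{a,b}v\|_{a,b+\kappa}\lesssim N^{-m}e_N(\kappa)\log^lN,\qquad
\|v-\widetilde\Pi_N^{a,b}v\|_{a,b+\kappa}\lesssim N^{-m-\kappa}\log^lN.
\]
If $l=0$ and $\nu\notin\NN$, then also
\begin{equation}\label{loglow}
\int_0^{1/2}|v-\Pi_N^{a,b}v|^2x^{b+1/2}dx\gtrsim N^{-2m-1}\log N.
\end{equation}
\end{Lemma}

\begin{proof}
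Write $T_N=v-\Pi_Nv$ and $L=\log^lN$. By \eqref{coef}, $\|T_N\|_{a,b}\lesssim N^{-m}L$, and
\[
(v,p_n^{a,b})_{a,b}=g_n\,p_n^{a,b}(0)+O(n^{-m-3/2}\log^ln),\qquad g_n=c^{-1}n^{-m-b-1}\pi_0(\log n).
\]
Summation by parts and \eqref{CD} give, in $L^2_{a,b+1}$,
\[
\sum_{n>N}g_n\,p_n^{a,b}(0)\,p_n^{a,b}=-g_{N+1}c_N\,p_N^{a,b+1}+\sum_{n>N}(g_n-g_{n+1})c_n\,p_n^{a,b+1}.
\]
The last series is orthogonal, with coefficients $O(n^{-m-3/2}\log^ln)$. Therefore
\begin{equation}\label{onemode}
T_N=\beta_Np_N^{a,b+1}+r_N,\qquad|\beta_N|\lesssim N^{-m-1/2}L,\qquad\|r_N\|_{a,b+1}\lesssim N^{-m-1}L.
\end{equation}
Split the integral at $x=N^{-2}$. Use $x^\kappa\le N^{-2\kappa}$ on the left, and \eqref{onemode} and \eqref{ptw} on the right. This yields
\[
\|T_N\|^2_{a,b+\kappa}\lesssim L^2N^{-2m}\Big(N^{-2\kappa}+\frac1N\int_{N^{-2}}^1x^{\kappa-3/2}(1-x)^{-1/2}dx\Big)\lesssim L^2N^{-2m}e_N(\kappa)^2.
\]

The function $v-\widetilde\Pi_Nv$ is an average of about $N/2$ tails. Its $L^2_{a,b}$-norm is $O(N^{-m}L)$. By \eqref{onemode} and orthogonality, its $L^2_{a,b+1}$-norm is $O(N^{-m-1}L)$. H\"older's inequality gives the second estimate.

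If $l=0$ and $\nu\notin\NN$, then $|\beta_N|\asymp N^{-m-1/2}$, while $\int_{N^{-2}}^{1/2}r_N^2x^{b+1/2}dx\lesssim N^{-2m-1}$. So \eqref{loglow} follows from \eqref{logint}.
\end{proof}

\section{The optimal control problem}\label{sec3}

The data $\dd=(f,u_d)$ are taken in $\mathcal D^r=H^r_{\sigma^*,\sigma}\times H^r_{\sigma,\sigma^*}$, $r\ge0$, with norm $\|\dd\|_r$.

\subsection{The first-order optimality condition}

Define
\begin{align*}
\mathcal A(u,v)&=\big(u,(\mathcal L^\alpha_{1-\theta}-\lambda_1D+\lambda_2)(\omega_*v)\big),\\
\mathcal B(z,w)&=\big(z,(\mathcal L^\alpha_{\theta}+\lambda_1D+\lambda_2)(\omega w)\big).
\end{align*}
As in \cite[(4.1)]{LCW}, the solution of \eqref{cost}--\eqref{state} is understood through the ultra-weak optimality system: find $u\in L^2_{-\sigma,-\sigma^*}$, $z\in L^2_{-\sigma^*,-\sigma}$ and $q$ such that
\begin{subequations}\label{opt}
\begin{align}
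\mathcal A(u,v)&=(f+q,v)_{\sigma^*,\sigma}\qquad\forall v\in H^\alpha_{\sigma^*,\sigma},\label{opta}\\
\mathcal B(z,w)&=(u-u_d,w)_{\sigma,\sigma^*}\qquad\forall w\in H^\alpha_{\sigma,\sigma^*},\label{optb}\\
q&=Q(z):=\gamma^{-1}(\max\{0,\bar z\}-z).
\end{align}
\end{subequations}
Here $\bar z=\int_\Omega z\,dx$, and $Q(z)$ is the $L^2$-projection of $-z/\gamma$ onto $U_{ad}$.

We rewrite \eqref{opt} as an equation of the second kind. For $0\le\kappa<\mu_0$, put
\[
X_\kappa=L^2_{\kappa-\sigma,\kappa-\sigma^*},\qquad Y_\kappa=L^2_{\kappa-\sigma^*,\kappa-\sigma},\qquad\XX_\kappa=X_\kappa\times Y_\kappa .
\]
Then $\XX_0\subset\XX_\kappa\subset L^2\times L^2$. Define
\[
P_Nu=\omega\,\Pi_N^{\sigma,\sigma^*}(u/\omega)\ \text{ on }X_\kappa,\qquad P_Nz=\omega_*\Pi_N^{\sigma^*,\sigma}(z/\omega_*)\ \text{ on }Y_\kappa,
\]
and let $P_N$ act componentwise on pairs. These projections are orthogonal for $\kappa=0$, and uniformly bounded for each $\kappa$ by Lemma \ref{lem:muck}. The functions $u-P_Nu$ and $z-P_Nz$ are $L^2$-orthogonal to $\PP_N$. In particular, $P_N$ preserves means.

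In view of Lemma \ref{lem:eig} and \eqref{der}, set
\begin{align}
Gg&=\omega\sum_{n\ge0}\Lambda_n^{-1}(g,p_n^{\sigma^*,\sigma})_{\sigma^*,\sigma}\,p_n^{\sigma,\sigma^*},\label{G}\\
GDu&=\omega\sum_{n\ge0}\frac{\sqrt{(n+1)(n+\alpha)}}{\Lambda_n}\,(u,p_{n+1}^{\sigma^*-1,\sigma-1})_{\sigma^*-1,\sigma-1}\,p_n^{\sigma,\sigma^*}.\label{GD}
\end{align}
Formula \eqref{GD} is \eqref{G} for $g=Du$ after integration by parts. Define $G_*$ and $G_*D$ by exchanging $\sigma$ and $\sigma^*$. Let $K=\lambda_1GD+\lambda_2G$ and $K_*=-\lambda_1G_*D+\lambda_2G_*$. Checking on $g=p_n^{\sigma,\sigma^*}$, we find for $u\in X_0$ and $g\in L^2_{\sigma,\sigma^*}$
\begin{equation}\label{resid}
\mathcal A(u,v)-(f+q,v)_{\sigma^*,\sigma}=\big(u+Ku-G(f+q),g\big),\qquad v=\omega_*^{-1}G_*g.
\end{equation}
There is an analogous identity for $\mathcal B$. Thus \eqref{opt} is equivalent to
\begin{equation}\label{second}
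W+\KK(W)=F,
\end{equation}
where $W=(u,z)$, $F=(Gf,-G_*u_d)$ and $\KK(W)=(Ku-GQ(z),\,K_*z-G_*u)$.

\begin{Lemma}\label{lem:smooth}
Let $0\le\kappa<\mu_0$. The operators $K$ and $K_*$ are compact on $X_\kappa$ and $Y_\kappa$, respectively. On $\XX_\kappa$, the map $\KK$ is Lipschitz, the map $(I-P_N)\KK$ has Lipschitz constant $O(N^{-\delta})$, and
\begin{equation}\label{right}
\|\KK(W)-\KK(P_NW)\|_{\XX_\kappa}\lesssim N^{-\delta}\|W-P_NW\|_{\XX_\kappa}.
\end{equation}
\end{Lemma}

\begin{proof}
The only nonlinear part of $\KK$ is a multiple of $\max\{0,\bar z\}\,G1$. It is Lipschitz, lies in $\omega\PP_0$, and is unchanged when $z$ is replaced by $P_Nz$. So it suffices to prove that each linear part $T$ is bounded and satisfies
\begin{equation}\label{two}
\|(I-P_N)T\|+\|T(I-P_N)\|\lesssim N^{-\delta}.
\end{equation}
By symmetry, we consider $T=GD$, $G$ or $G_*$ acting on $u\in X_\kappa$. Each has the form
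\[
Tu=\omega^{a',b'}\sum_{n\ge0}\eta_n\,(u,p^{a,b}_{n+i})_{a,b}\,p_n^{a',b'},
\]
where $\omega^{a',b'}\in\{\omega,\omega_*\}$, $i\in\{0,1\}$, $a\ge\sigma^*-1$ and $b\ge\sigma-1$. Moreover, $\eta_n\to0$ and $|\eta_n-\eta_{n+1}|\lesssim(n+1)^{-\delta-1}$.

Let $J_Mu$ be the sum in Lemma \ref{lem:muck}, multiplied by $\omega^{a',b'}$. Write $\|\cdot\|_{(\kappa)}$ for the norm of the target space, $X_\kappa$ or $Y_\kappa$. That lemma applies because $\kappa<\mu_0$. Since $a\ge-\sigma$ and $b\ge-\sigma^*$, it gives
\begin{equation}\label{JM}
\|J_Mu\|_{(\kappa)}\lesssim\|\Pi^{a,b}_{M+1}u\|_{a+\kappa,b+\kappa}\lesssim\|u\|_{a+\kappa,b+\kappa}\le\|u\|_{X_\kappa}.
\end{equation}
By summation by parts,
\[
T=\sum_{M\ge0}(\eta_M-\eta_{M+1})J_M,\qquad(I-P_N)T=\sum_{M>N}(\eta_M-\eta_{M+1})(J_M-J_N).
\]
Hence $T$ is bounded and the first bound in \eqref{two} holds.

Now let $P_Nu=0$ and $M<N$. By duality and Lemma \ref{lem:muck} with $-\kappa$,
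\[
\|\Pi^{a,b}_{M+1}u\|_{a+\kappa,b+\kappa}\lesssim\sup\big\{|(u,\omega^{a,b}g)|:\ g\in\PP_{M+1},\ \|g\|_{a-\kappa,b-\kappa}\le1\big\}.
\]
Since $u$ is orthogonal to $\PP_N$, \eqref{mult} gives
\begin{align*}
|(u,\omega^{a,b}g)|&\le\|u\|_{X_\kappa}\,E_N(\omega^{a,b}g)_{\sigma-\kappa,\sigma^*-\kappa}\\
&\lesssim\Big(\frac{M+1}N\Big)^{\tau}\|u\|_{X_\kappa}\|g\|_{\sigma-\kappa+2a,\,\sigma^*-\kappa+2b}.
\end{align*}
The last norm is at most $\|g\|_{a-\kappa,b-\kappa}$, and
\[
\tau=\min\{\sigma+2a,\sigma^*+2b\}-\kappa+1\ge\delta+\mu-\kappa>\delta.
\]
Together with \eqref{JM}, this yields
\[
\|Tu\|_{(\kappa)}\lesssim\sum_{M\ge0}(M+1)^{-\delta-1}\min\Big\{1,\frac{M+1}N\Big\}^\tau\|u\|_{X_\kappa}\lesssim N^{-\delta}\|u\|_{X_\kappa}.
\]
This proves the second bound in \eqref{two}, and \eqref{right} follows.
\end{proof}

We use the known inf-sup condition \cite{HZ21,ZEW}, in the form of \cite[Lemmas 4.1 and 4.3]{LCW}: for large $N$,
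\begin{equation}\label{infsup}
\sup_{0\ne v\in\PP_N}\frac{\mathcal A(u,v)}{\|v\|_{H^\alpha_{\sigma^*,\sigma}}}\gtrsim\|u\|_{X_0}\qquad\forall u\in\omega\PP_N.
\end{equation}
The same holds for $\mathcal B$, with $\sigma$ and $\sigma^*$ exchanged.

\begin{Lemma}\label{lem:stab}
Let $0\le\kappa<\mu_0$. The map $I+\KK$ is a bijection of $\XX_\kappa$ with Lipschitz inverse. The same is true of $I+P_N\KK$ for large $N$, with a Lipschitz constant independent of $N$.
\end{Lemma}

\begin{proof}
By \eqref{resid}, the supremum in \eqref{infsup} is comparable to $\|P_N(I+K)u\|_{X_0}$. By density, $I+K$ is bounded below on $X_0$, and so it is invertible there by the Fredholm alternative. On $X_\kappa$, it is a Fredholm operator of index zero whose range contains the dense subspace $X_0$. Hence it is invertible on $X_\kappa$. Likewise, $I+K_*$ is invertible on $Y_\kappa$.

The operators $S=(I+K)^{-1}G:L^2\to X_0$ and $S_*=(I+K_*)^{-1}G_*:L^2\to Y_0$ are adjoint in $L^2$. Indeed, let $\phi_N=(I+P_NK)^{-1}P_NGg$ and $\psi_N=(I+P_NK_*)^{-1}P_NG_*h$. Lemma \ref{lem:eig} and integration by parts give
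\[
(g,\psi_N)=\mathcal A(\phi_N,\psi_N/\omega_*)=\mathcal B(\psi_N,\phi_N/\omega)=(h,\phi_N),
\]
and $\phi_N\to Sg$, $\psi_N\to S_*h$ by \eqref{two}.

For any $F=(F_1,F_2)\in\XX_\kappa$, put $u^0=(I+K)^{-1}F_1$ and $z^0=(I+K_*)^{-1}F_2+S_*u^0$. Equation \eqref{second} says that $u=u^0+Sq$ and $z=z^0+S_*Sq$, where $q\in U_{ad}$ satisfies
\[
(\gamma q+S_*Sq+z^0,\,v-q)\ge0\qquad\forall v\in U_{ad}.
\]
The operator $\gamma I+S_*S$ is symmetric and coercive on $L^2$. Thus this inequality has a unique solution, which depends Lipschitz continuously on $z^0$. This proves the first assertion. Since $I+P_N\KK=(I+\KK)-(I-P_N)\KK$, the second follows from Lemma \ref{lem:smooth} and the contraction principle.
\end{proof}

\subsection{Regularity and endpoint expansion in weighted Sobolev space}

Let
\[
\mathcal E=\{i\delta+2j\sigma+2k\sigma^*+n:\ i,j,k,n\in\NN\}\setminus\{0\}.
\]
Its least element is $\delta$. Call $(\nu,l)$ \emph{admissible} if $\nu\in\mathcal E$, $l\in\NN$ and $l<\nu/\delta$. Define the finite-dimensional space
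\[
\mathcal S_t=\operatorname{span}\big\{x^\nu\log^lx,\ (1-x)^\nu\log^l(1-x):\ (\nu,l)\text{ admissible},\ 2\nu+\mu+1\le t\big\},
\]
and put
\[
\mathcal Y^t=\omega\,(\mathcal S_t+H^t_{\sigma,\sigma^*})\times\omega_*(\mathcal S_t+H^t_{\sigma^*,\sigma}).
\]
We fix any norm on $\mathcal S_t$ and give the sums their usual infimum norms.

\begin{Lemma}\label{lem:Gpow}
Let $2\lambda+\sigma+1>0$ and $t\ge0$. Modulo $H^t_{\sigma,\sigma^*}$, the function $\omega^{-1}G(x^\lambda\log^lx)$ is a finite linear combination of terms $x^\nu\log^jx$ with $\nu\in\lambda+\sigma+\NN$. Here either $j\le l$, or $j=l+1$ and $\nu\in\NN$. If $l=0$ and $\lambda,\lambda+\sigma\notin\NN$, the combination can be taken to begin with a nonzero multiple of $x^{\lambda+\sigma}$.
\end{Lemma}

\begin{proof}
For both Jacobi families in \eqref{G}, the variable in Lemma \ref{lem:coef} is $y=n+(\alpha+1)/2$. Also, $\Lambda_n$ is a constant multiple of $\Phi_{\alpha/2}(y)$. So the coefficients of $\omega^{-1}G(x^\lambda\log^lx)$ have an expansion of the form \eqref{coef}, with polynomials of degree at most $l$ and
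\[
m=2\lambda+\sigma+1+\alpha=2(\lambda+\sigma)+\sigma^*+1.
\]
This is the index of $x^{\lambda+\sigma}$ in $L^2_{\sigma,\sigma^*}$. By Lemma \ref{lem:coef}, the polynomials $\pi_0$ of the allowed terms $x^{\lambda+\sigma}\log^jx$ span $\PP_l$. Subtracting a suitable combination of these terms therefore leaves an expansion of the same kind with $m+2$ in place of $m$. Repeat this until $m>t$. In the last case of the statement, both leading polynomials are nonzero constants.
\end{proof}

Call an endpoint $\xi\in\{0,1\}$ \emph{critical} if $\omega_*$ vanishes there to order $\mu$. Both endpoints are critical when $\sigma=\sigma^*$, and exactly one is critical otherwise. For $t>\mu+1$, the value $(z/\omega_*)(\xi)$ at a critical endpoint is a bounded functional on $\mathcal Y^t$.

\begin{Theorem}\label{thm:reg}
For every $r\ge0$, the solution map $\dd\mapsto(u,z)$ of \eqref{opt} is Lipschitz from $\mathcal D^r$ to $\mathcal Y^{r+\alpha}$. In particular,
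\begin{equation}\label{dec}
u=\omega(\Sigma_u+R_u),\qquad z=\omega_*(\Sigma_z+R_z),
\end{equation}
where $\Sigma_u,\Sigma_z\in\mathcal S_{r+\alpha}$, $R_u\in H^{r+\alpha}_{\sigma,\sigma^*}$ and $R_z\in H^{r+\alpha}_{\sigma^*,\sigma}$ have norms at most $C\|\dd\|_r$.

If $r+\alpha\ge s$, the decomposition can be chosen so that, at each critical endpoint $\xi$, the coefficient of $|x-\xi|^\delta$ in $\Sigma_z$ is a fixed nonzero multiple of $(z/\omega_*)(\xi)$.
\end{Theorem}

\begin{proof}
We show that $\KK:\mathcal Y^t\to\mathcal Y^{t+\delta}$ is Lipschitz for each $t\ge0$. The nonlinear part is Lipschitz with values in $\omega\PP_0$. By symmetry, it remains to treat $GDu$, $Gu$ and $G_*u$ for $u=\omega(\Sigma+R)$, where $\Sigma\in\mathcal S_t$ and $R\in H^t_{\sigma,\sigma^*}$. By Lemma \ref{lem:split}, $u=u_1+u_2$ with
\[
u_1=\omega(\Sigma+p_R),\qquad u_2\in H^t_{\sigma^*-1,\sigma-1}\subset H^t_{\sigma^*,\sigma}\cap H^t_{\sigma,\sigma^*}.
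\]
Formulas \eqref{G} and \eqref{GD} show that $GDu_2,Gu_2\in\omega H^{t+\delta}_{\sigma,\sigma^*}$ and $G_*u_2\in\omega_*H^{t+\delta}_{\sigma^*,\sigma}$, with the corresponding bounds.

The function $u_1$ ranges over a fixed finite-dimensional space, so we only need to check that its images lie in the required spaces. By Taylor's formula, up to a function in $C^L[0,1]$ with $L$ as large as we wish, $u_1$ is a finite combination of terms $x^{\sigma^*+\nu}\log^lx$ and $(1-x)^{\sigma+\nu}\log^l(1-x)$. Here $(\nu,l)$ is admissible or equals $(0,0)$. By Lemma \ref{lem:Gpow}, the operators $\omega^{-1}GD$, $\omega^{-1}G$ and $\omega_*^{-1}G_*$ send a term of the first kind to terms with exponents in
\begin{equation}\label{shifts}
\nu+\delta+\NN,\qquad\nu+\delta+1+\NN,\qquad\nu+2\sigma^*+\NN,
\end{equation}
respectively, up to remainders of regularity $t+\delta$. The new exponent is at least $\nu+\delta$. The logarithmic power rises by at most one, and only at an integer exponent, which is at least $1>\delta$. Hence all new pairs are admissible. The terms not in $\mathcal S_{t+\delta}$ have index greater than $t+\delta$ and can be put into the remainder. The endpoint $x=1$ is treated in the same way. This proves the mapping property.

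By \eqref{G}, $\dd\mapsto F$ is bounded from $\mathcal D^r$ to $\mathcal Y^{r+\alpha}$. By Lemma \ref{lem:stab}, $\dd\mapsto W$ is Lipschitz into $\mathcal Y^0=\XX_0$. The identity $W=F-\KK(W)$ improves $t$ to $\min\{t+\delta,r+\alpha\}$, so finitely many steps give the first assertion. The bounds follow because $\dd=0$ gives $W=0$.

Finally, let $r+\alpha\ge s$ and suppose that $\xi=0$ is critical, so that $\sigma=\mu<1$. Apply the above decomposition once more, with $t=r+\alpha>\mu+1$, to the right side of
\[
z=\lambda_1G_*Dz-\lambda_2G_*z+G_*u-G_*u_d.
\]
By \eqref{shifts} and its counterpart for $z$, the exponent $\delta$ at $0$ arises only from differentiating the term $x^\sigma$ of $z$. By Lemma \ref{lem:split}, that term has coefficient $(z/\omega_*)(0)$. Its contribution is $\lambda_1\sigma\,(z/\omega_*)(0)\,G_*x^{\sigma-1}$. Since $\sigma-1,\delta\notin\NN$ and $\lambda_1\neq0$, the last part of Lemma \ref{lem:Gpow} applies. The case $\xi=1$ is symmetric.
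\end{proof}

For $r\ge\mu$, call $\dd\in\mathcal D^r$ \emph{nondegenerate} if $(z/\omega_*)(\xi)\ne0$ at some critical endpoint.

\begin{Lemma}\label{lem:gen}
For $r\ge\mu$, the nondegenerate data form an open dense subset of $\mathcal D^r$, and they include pairs of polynomials.
\end{Lemma}

\begin{proof}
Openness follows from Theorem \ref{thm:reg}. The pairs $(u,z)=(0,\pm\omega_*)$ solve \eqref{opt} with
\[
f=-Q(\pm\omega_*),\qquad u_d=\mp(\Lambda_0-\lambda_1D\omega_*+\lambda_2\omega_*).
\]
The singular terms of these data have index at least $\mu+\delta$, so the data lie in $\mathcal D^\mu$. Approximating them in $\mathcal D^\mu$, we obtain nondegenerate polynomial pairs $\dd_\pm$ whose solutions $W_\pm=(u_\pm,z_\pm)$ satisfy $\pm\bar z_\pm>0$.

On each half-space $\pm\bar z\ge0$, the map $Q$ is additive and positively homogeneous. Given $\dd\in\mathcal D^r$ with solution $W$, choose the sign for which $\pm\bar z\ge0$. For $t>0$, the solution with data $\dd+t\dd_\pm$ is then $W+tW_\pm$. These data are nondegenerate for all but at most one $t$.
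\end{proof}

\section{Spectral Petrov-Galerkin method}\label{sec4}

\subsection{Exact convergence orders}

Let $U_N=\omega\PP_N$ and $Z_N=\omega_*\PP_N$. The method of \cite[(4.2)]{LCW} seeks $W_N=(u_N,z_N)\in U_N\times Z_N$ and $q_N=Q(z_N)$ satisfying \eqref{opta} and \eqref{optb} for all $v,w\in\PP_N$. By \eqref{resid}, this means
\begin{equation}\label{disc}
W_N+P_N\KK(W_N)=P_NF.
\end{equation}
By Lemma \ref{lem:stab}, it has a unique solution for large $N$. We first show that $W_N$ is much closer to $P_NW$ than to $W$.

\begin{Lemma}\label{lem:close}
Let $0\le\kappa<\mu_0$ and $\dd\in\mathcal D^0$. For large $N$,
\[
\|P_NW-W_N\|_{\XX_\kappa}\lesssim N^{-\delta}\|W-P_NW\|_{\XX_\kappa}.
\]
\end{Lemma}

\begin{proof}
Equations \eqref{second} and \eqref{disc} give
\[
(I+P_N\KK)(P_NW)-(I+P_N\KK)(W_N)=P_N\big(\KK(P_NW)-\KK(W)\big).
\]
Now use Lemma \ref{lem:stab} and \eqref{right}.
\end{proof}

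The next two lemmas supply the lower bounds. Distances are taken in $L^2(\Omega)$.

\begin{Lemma}\label{lem:low}
Let $r+\alpha\ge s+\mu_0$, and let $\dd\in\mathcal D^r$ be nondegenerate. For large $N$, with constants depending on $\dd$,
\[
\|z-P_Nz\|_{Y_0}\gtrsim N^{-s},\qquad\|z-P_Nz\|\gtrsim N^{-s}e_N(\mu).
\]
If $r+\alpha\ge s+\mu$, then also $\dist(z,Z_N)\gtrsim N^{-s-\mu}$.
\end{Lemma}

\begin{proof}
Write $(a,b)=(\sigma^*,\sigma)$ and $v=z/\omega_*$. Let $v^0$ be the part of $\Sigma_z$ formed by the terms $|x-\xi|^\delta$ with $\xi$ critical. By Theorem \ref{thm:reg}, $v^0\ne0$. Its terms have index $m=s$ in $L^2_{a,b}$ and $m=s+\mu$ in $L^2_{2a,2b}$. In either space, its coefficients have the form
\begin{equation}\label{lead}
n^{-m-1/2}\big((-1)^nA_0+A_1+o(1)\big),\qquad(A_0,A_1)\ne(0,0).
\end{equation}
All other terms of $\Sigma_z$ have larger index, and $E_N(R_z)_{2a,2b}\le E_N(R_z)_{a,b}=o(N^{-r-\alpha})$. Since
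\[
\|z-P_Nz\|_{Y_0}=E_N(v)_{a,b},\qquad\dist(z,Z_N)=E_N(v)_{2a,2b},
\]
the first and last assertions follow. We prove the remaining one in three cases.

If $\mu<\frac12$, it is a consequence of the last assertion.

If $\mu=\frac12$, then $\sigma\ne\sigma^*$, so $v^0$ is a single term. Apply \eqref{loglow} to it. By Lemma \ref{lem:tail} and the bound for $R_z$, the rest contributes $o(N^{-s}e_N(\frac12))$.

If $\mu>\frac12$, the coefficients of $R_z$ are $o(n^{-s-1/2})$. Hence the coefficients $\hat v_n$ of $v$ in $L^2_{a,b}$ satisfy \eqref{lead} with $m=s$. Put $T=v-\Pi_Nv$ and $p_j=p_j^{a,b}$. Then
\[
|(T,\rho p_j)_{a,b}|\le\|T\|_{a+2,b+2}\le\|T\|_{2a,2b}=\|z-P_Nz\|.
\]
The numbers $(\rho p_j,p_n)_{a,b}$ are bounded and vanish for $n>j+2$. By the three-term recurrence, they tend to $-1/16$ for $n=j+2$. Taking $j=N-1$ and then $j=N$, we obtain
\[
\|z-P_Nz\|\gtrsim|\hat v_{N+1}|+|\hat v_{N+2}|\gtrsim N^{-s-1/2}.\qedhere
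\]
\end{proof}

\begin{Lemma}\label{lem:width}
Let $r\ge0$. There is $c>0$ such that, for every subspace $V\subset L^2(\Omega)$ of dimension $n\ge1$, some data with $\|\dd\|_r\le1$ satisfy $\dist(q,V)\ge cn^{-r-\alpha}$.
\end{Lemma}

\begin{proof}
Fix $0\ne\chi\in C_c^\infty(0,1)$ and put $M=n+2$. Choose
\[
z=\sum_{j=0}^{M-1}z_j\,\chi\big(2M(x-\tfrac14)-j\big)
\]
with $\|z\|=1$, orthogonal to $V$ and to the constants. Then $(u,z,q)=(0,z,-z/\gamma)$ solves \eqref{opt} with $f=z/\gamma$ and $u_d=-G_*^{-1}z+\lambda_1Dz-\lambda_2z$. Moreover, $\dist(q,V)=1/\gamma$.

The function $z$ is supported in $[\frac14,\frac34]$, and $\|D^kz\|\lesssim M^k$. So $z$, $z/\omega_*$ and $M^{-1}Dz$ have $H^t_{a,b}$-norms $O(M^t)$ for integer $t$, and by H\"older's inequality for all $t\ge0$. Since $\Lambda_k\asymp(k+1)^\alpha$, we get $\|\dd\|_r\lesssim M^{r+\alpha}$. The solution map is positively homogeneous, so rescaling completes the proof.
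\end{proof}

\begin{Theorem}\label{thm:main}
Let $r\ge0$ and $\dd\in\mathcal D^r$. Let $(u,z,q)$ solve \eqref{opt}, and let $(u_N,z_N,q_N)$ be given by \eqref{disc}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There are $C$ and $N_0$, independent of $\dd$, such that for $N\ge N_0$
\begin{align}
\|u-u_N\|_{-\sigma,-\sigma^*}+\|z-z_N\|_{-\sigma^*,-\sigma}&\le CN^{-\min\{r+\alpha,\,s\}}\|\dd\|_r,\label{main1}\\
\|u-u_N\|+\|z-z_N\|+\|q-q_N\|&\le C\big(N^{-r-\alpha}+N^{-s}e_N(\mu)\big)\|\dd\|_r.\label{main2}
\end{align}
\item If $r+\alpha\ge s+\mu_0$ and $\dd$ is nondegenerate, then, as $N\to\infty$ and with constants depending on $\dd$,
\[
\|z-z_N\|_{-\sigma^*,-\sigma}\asymp N^{-s},\qquad\|q-q_N\|\asymp\|z-z_N\|\asymp N^{-s}e_N(\mu).
\]
\item For every $r\ge0$, as $N\to\infty$,
\[
\sup_{\|\dd\|_r\le1}\|q-q_N\|\asymp N^{-r-\alpha}+N^{-s}e_N(\mu).
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
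(i) We use \eqref{dec}. Every term of $\Sigma_u$ and $\Sigma_z$ has index at least $2\delta+\mu+1=s$. Equality forces $\nu=\delta$, and then $l=0$. The remainders have projection errors $O(N^{-r-\alpha}\|\dd\|_r)$ in $\XX_0$, and hence in all weaker norms. Note also that $\omega,\omega_*\le\min\{x^\mu,(1-x)^\mu\}$. Lemma \ref{lem:tail} therefore gives
\begin{align}
\|W-P_NW\|_{\XX_\kappa}&\lesssim(N^{-r-\alpha}+N^{-s-\kappa})\|\dd\|_r,\qquad0\le\kappa<\mu_0,\label{proj1}\\
\|W-P_NW\|_{L^2\times L^2}&\lesssim\big(N^{-r-\alpha}+N^{-s}e_N(\mu)\big)\|\dd\|_r.\label{proj2}
\end{align}
Lemma \ref{lem:close} and \eqref{proj1} with $\kappa=0$ prove \eqref{main1}.

Since $0\le\mu-\delta\le1-\alpha/2<\frac12$, we can fix $\kappa$ with $\mu-\delta<\kappa<\mu_0$. Put $\eta=\kappa+\delta-\mu\in(0,\delta)$. Lemma \ref{lem:close} and \eqref{proj1} now give
\begin{equation}\label{super}
\|P_NW-W_N\|_{L^2\times L^2}\le\|P_NW-W_N\|_{\XX_\kappa}\lesssim N^{-\eta}(N^{-r-\alpha}+N^{-s-\mu})\|\dd\|_r.
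\end{equation}
We have $N^{-\mu}\lesssim e_N(\mu)$ and $\gamma\|q-q_N\|\le\|z-z_N\|$. So \eqref{proj2} and \eqref{super} imply \eqref{main2}.

(ii) Since $P_N$ preserves means, $|\bar z-\bar z_N|\le\|P_Nz-z_N\|$. Hence
\[
\|z-z_N\|\ge\gamma\|q-q_N\|\ge\|z-P_Nz\|-2\|P_Nz-z_N\|.
\]
By \eqref{super}, the last norm is $o(N^{-s}e_N(\mu))$. Also $\|z-z_N\|_{Y_0}\ge\|z-P_Nz\|_{Y_0}$. Lemma \ref{lem:low} gives both lower bounds.

(iii) Since $q_N\in Z_N+\mathbb R$, Lemma \ref{lem:width} bounds the supremum below by $cN^{-r-\alpha}$. The polynomial data of Lemma \ref{lem:gen} belong to every space $\mathcal D^t$. After normalizing them in $\mathcal D^r$, part (ii) gives the lower bound $cN^{-s}e_N(\mu)$.
\end{proof}

The gain persists for data that are singular only at the endpoints, such as those of \cite[Example 5.2]{LCW}.

\begin{Corollary}\label{cor:sing}
Let $f=\rho^\beta f_0$ and $u_d=\rho^\beta g_0$, with $\beta>-\frac12$ and $f_0,g_0\in C^\infty[0,1]$. Put $s_\beta=\min\{s,\,2\beta+\alpha+\mu+1\}$. For every $\epsilon>0$,
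\[
\|u-u_N\|+\|z-z_N\|+\|q-q_N\|=O(N^{-s_\beta-\mu_0+\epsilon}).
\]
\end{Corollary}

\begin{proof}
Divide the components of $F$ and $W$ by $\omega$ and $\omega_*$. By Lemma \ref{lem:Gpow}, those of $F$ are finite sums of terms of index at least $2\beta+\alpha+\mu+1$, up to remainders of any prescribed regularity. Repeat the bootstrap of Theorem \ref{thm:reg}. For a term of index $m\ge s_\beta>1$, Lemma \ref{lem:Gpow} applies to the resulting derivative, whose index is $m+\alpha-2>0$. By \eqref{shifts}, the terms it produces have index greater than $m$. The Taylor polynomials produce terms of index at least $s$.

Thus the components of $W$ are finite sums of terms of index at least $s_\beta$, plus remainders of regularity $s_\beta+1$. Apply Lemmas \ref{lem:tail} and \ref{lem:close} with $\max\{0,\mu_0-\epsilon\}<\kappa<\mu_0$.
\end{proof}

\subsection{A filtered approximation}

Let $\widetilde P_N$ be the average of $P_n$ over $N/2\le n\le N$, and set
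\[
(\tilde u_N,\tilde z_N)=\widetilde P_NW_N,\qquad\tilde q_N=Q(\tilde z_N)\in U_{ad}.
\]
This multiplies each computed Jacobi coefficient by a known number.

\begin{Theorem}\label{thm:filter}
Let $r\ge0$ and $\dd\in\mathcal D^r$. For large $N$,
\[
\|u-\tilde u_N\|+\|z-\tilde z_N\|+\|q-\tilde q_N\|\le CN^{-\min\{r+\alpha,\,s+\mu\}}\|\dd\|_r.
\]
If $r+\alpha\ge s+\mu$ and $\dd$ is nondegenerate, then, with constants depending on $\dd$,
\[
\|q-\tilde q_N\|\asymp\|z-\tilde z_N\|\asymp\dist(z,Z_N)\asymp N^{-s-\mu}.
\]
\end{Theorem}

\begin{proof}
Write
\[
W-\widetilde P_NW_N=(W-\widetilde P_NW)+\widetilde P_N(P_NW-W_N).
\]
The first part is estimated as in \eqref{proj2}, using the second bound of Lemma \ref{lem:tail} with $\kappa=\mu$. The second part is estimated by \eqref{super}, because $\widetilde P_N$ is uniformly bounded on the space $\XX_\kappa$ used there. This gives the upper bound. Since $\widetilde P_N$ preserves means,
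\[
\|z-\tilde z_N\|\ge\gamma\|q-\tilde q_N\|\ge\dist(z,Z_N)-\|P_Nz-z_N\|.
\]
Lemma \ref{lem:low} and \eqref{super} give the lower bounds.
\end{proof}

For $\mu\ge\frac12$ and smooth nondegenerate data, $z_N$ is therefore not a quasi-best approximation from $Z_N$ in $L^2$, whereas $\tilde z_N$ is.

\subsection{An enriched method without saturation}

Fix $r\ge0$ and put $\PP_N^+=\PP_N+\mathcal S_{r+\alpha}$. The enriched method seeks
\[
u_N^+\in\omega\PP_N^+,\qquad z_N^+\in\omega_*\PP_N^+,\qquad q_N^+=Q(z_N^+),
\]
such that
\begin{equation}\label{enr}
\begin{aligned}
\mathcal A(u_N^+,v)&=(f+q_N^+,v)_{\sigma^*,\sigma}&&\forall v\in\PP_N+\omega_*^{-1}G_*\mathcal S_{r+\alpha},\\
\mathcal B(z_N^+,w)&=(u_N^+-u_d,w)_{\sigma,\sigma^*}&&\forall w\in\PP_N+\omega^{-1}G\mathcal S_{r+\alpha}.
\end{aligned}
\end{equation}
The added functions depend only on $\alpha$, $\theta$ and $r$. Their Jacobi coefficients are explicit, by \eqref{G} and the proof of Lemma \ref{lem:coef}. If $r+\alpha<s$, nothing is added and \eqref{enr} reduces to \eqref{disc}.

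\begin{Theorem}\label{thm:enr}
Let $r\ge0$. There are $C$ and $N_0$ such that, for all $\dd\in\mathcal D^r$ and $N\ge N_0$, problem \eqref{enr} has a unique solution, and
\[
\|u-u_N^+\|_{-\sigma,-\sigma^*}+\|z-z_N^+\|_{-\sigma^*,-\sigma}+\|q-q_N^+\|\le CN^{-r-\alpha}\|\dd\|_r.
\]
No method whose controls lie in data-independent linear spaces of dimension $O(N)$ has a higher worst-case order on the unit ball of $\mathcal D^r$.
\end{Theorem}

\begin{proof}
Let $P_N^+$ be the orthogonal projection of $\XX_0$ onto $\omega\PP_N^+\times\omega_*\PP_N^+$. The test spaces in \eqref{enr} are $\omega_*^{-1}G_*\PP_N^+$ and $\omega^{-1}G\PP_N^+$. By \eqref{resid}, the method is therefore equivalent to
\[
W_N^++P_N^+\KK(W_N^+)=P_N^+F,\qquad W_N^+=(u_N^+,z_N^+).
\]
Since $I-P_N^+=(I-P_N^+)(I-P_N)$, the map $(I-P_N^+)\KK$ has Lipschitz constant $O(N^{-\delta})$ on $\XX_0$. As in Lemma \ref{lem:stab}, $I+P_N^+\KK$ has a uniformly Lipschitz inverse for large $N$. This gives existence and uniqueness. By \eqref{second},
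\[
(I+P_N^+\KK)(W)-(I+P_N^+\KK)(W_N^+)=W-P_N^+W.
\]
The singular parts in \eqref{dec} belong to the trial spaces. Hence
\[
\|W-W_N^+\|_{\XX_0}\lesssim E_N(R_u)_{\sigma,\sigma^*}+E_N(R_z)_{\sigma^*,\sigma}\lesssim N^{-r-\alpha}\|\dd\|_r.
\]
The estimate for the control follows because $Q$ is Lipschitz on $L^2$. The last assertion is Lemma \ref{lem:width}.
\end{proof}

\section{Comparison with numerical experiments}\label{sec5}

Table \ref{tab} compares the new orders with those that Li, Cao and Wang measured for $\|q-q_N\|$ under successive doublings of $N$ \cite[Tables 3, 4 and 6]{LCW}. They took $\gamma=\lambda_1=\lambda_2=1$, $f=\rho^\beta\sin x$ and $u_d=\rho^\beta\cos x$. We have made no new computations.

\begin{table}[htbp]
\centering\small
\caption{Orders of the $L^2$-error of the control, with $\epsilon$ omitted. The new order is from Theorem \ref{thm:main} for $\beta=0$ and from Corollary \ref{cor:sing} for $\beta=-0.4$.}\label{tab}
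\begin{tabular}{cccccc}
\toprule
$\beta$&$\theta$&$\alpha$&order in \eqref{old}&new order&observed in \cite{LCW}\\
\midrule
0&0.7&1.2&1.72&2.03&2.82, 2.71, 2.49\\
0&0.7&1.4&2.34&2.84&2.69, 2.73, 2.75\\
0&0.7&1.6&2.91&3.41&3.28, 3.33, 3.36\\
0&0.7&1.8&3.46&3.96&3.84, 3.90, 3.80\\
\midrule
$-0.4$&0.5&1.2&2.00&2.50&2.22, 2.32, 2.39\\
$-0.4$&0.5&1.4&2.30&2.80&2.66, 2.69, 2.71\\
$-0.4$&0.5&1.6&2.60&3.10&3.01, 3.04, 3.06\\
$-0.4$&0.5&1.8&2.90&3.40&3.34, 3.37, 3.38\\
\midrule
$-0.4$&1&1.2&1.60&1.80&1.81, 1.82, 1.82\\
\bottomrule
\end{tabular}
\end{table}

In the first row, the observed orders are still decreasing and lie well above both predictions. The next seven rows have $\mu>\frac12$ and are consistent with a gain of one half. The last row has $\mu=0.2$ and shows the smaller gain $\mu$.

\section{Conclusion}

For problem \eqref{cost}--\eqref{state} with data of regularity $r\ge0$, the spectral Petrov-Galerkin control has worst-case $L^2$-error of exact size $N^{-r-\alpha}+N^{-s}e_N(\mu)$. This settles the question left open in \cite{LCW}: the order in \eqref{old} is sharp for the control when $r+\alpha<s$, and the true order exceeds $s$ when $r+\alpha>s$. Filtering gives the order $\min\{r+\alpha,s+\mu\}$, and a fixed finite enrichment gives the optimal order $r+\alpha$.

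All estimates assume exact integration and sufficiently large $N$. The quadrature, conditioning and fast solution of the enriched system remain to be studied.

\begin{thebibliography}{99}\small
\bibitem{CS} S. Chen and J. Shen, Enriched spectral methods and applications to problems with weakly singular solutions, J. Sci. Comput. 77 (2018).
\bibitem{CNS} \'O. Ciaurri, A. Nowak and K. Stempak, Jacobi transplantation revisited, Math. Z. 257 (2007).
\bibitem{E} V. J. Ervin, Regularity of the solution to fractional diffusion, advection, reaction equations in weighted Sobolev spaces, J. Differential Equations 278 (2021). Numbering as in arXiv:1911.03261.
\bibitem{EHR} V. J. Ervin, N. Heuer and J. P. Roop, Regularity of the solution to 1-D fractional order diffusion equations, Math. Comp. 87 (2018).
\bibitem{F} J. L. Fields, A note on the asymptotic expansion of a ratio of gamma functions, Proc. Edinburgh Math. Soc. 15 (1966).
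\bibitem{HZ20} Z. Hao and Z. Zhang, Optimal regularity and error estimates of a spectral Galerkin method for fractional advection-diffusion-reaction equations, SIAM J. Numer. Anal. 58 (2020).
\bibitem{HZ21} Z. Hao and Z. Zhang, Fast spectral Petrov-Galerkin method for fractional elliptic equations, Appl. Numer. Math. 162 (2021).
\bibitem{JLZ} B. Jin, R. Lazarov and Z. Zhou, A Petrov-Galerkin finite element method for fractional convection-diffusion equations, SIAM J. Numer. Anal. 54 (2016).
\bibitem{K} T. Kukuljan, The fractional obstacle problem with drift: higher regularity of free boundaries, J. Funct. Anal. 281 (2021).
\bibitem{LCW} S. Li, W. Cao and Y. Wang, On spectral Petrov-Galerkin method for solving optimal control problem governed by a two-sided fractional diffusion equation, arXiv:2106.10436 (2021).
\bibitem{M69} B. Muckenhoupt, Mean convergence of Jacobi series, Proc. Amer. Math. Soc. 23 (1969), 306--310.
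\bibitem{M86} B. Muckenhoupt, Transplantation theorems and multiplier theorems for Jacobi series, Mem. Amer. Math. Soc. 64 (1986), no. 356.
\bibitem{Sl} I. H. Sloan, Improvement by iteration for compact operator equations, Math. Comp. 30 (1976).
\bibitem{Sz} G. Szeg\H o, Orthogonal Polynomials, 4th ed., American Mathematical Society, 1975.
\bibitem{WZZ} F. Wang, Z. Zhang and Z. Zhou, A spectral Galerkin approximation of optimal control problem governed by fractional advection-diffusion-reaction equations, J. Comput. Appl. Math. 386 (2021).
\bibitem{XKLW} S. Xiang, D. Kong, G. Liu and L.-L. Wang, Pointwise error estimates and local superconvergence of Jacobi expansions, Math. Comp. 92 (2023).
\bibitem{ZEW} X. Zheng, V. J. Ervin and H. Wang, Optimal Petrov-Galerkin spectral approximation method for the fractional diffusion, advection, reaction equation on a bounded interval, J. Sci. Comput. 86 (2021); arXiv:2002.02330.
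\bibitem{ZEW2} X. Zheng, V. J. Ervin and H. Wang, Analysis and Petrov-Galerkin numerical approximation for variable coefficient two-sided fractional diffusion, advection, reaction equations, arXiv:2203.11705 (2022).
\end{thebibliography}

\end{document}
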